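\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Scan}{\mathbf{Scan}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tU}{\widetilde{U}}

\begin{document}

\title{A Short Proof of the Triangular Decomposition of Matrices in a Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Triangular Decomposition}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
Malaschonok and Scherbinin showed that every matrix over a commutative domain
has a triangular decomposition, built from its minors, which yields both the LU
and the Bruhat decomposition and is computable at the cost of matrix
multiplication. We give a short self-contained proof. The decomposition is read
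from one telescoping sum for a product of projections, and the algorithm
evaluates this product by halving, with no exchanges of rows or columns. If
matrices of order $N$ over the domain can be multiplied in $O(N^\omega)$
operations, $2<\omega\le 3$, then a nonzero $n\times m$ matrix of rank $r$ is
decomposed in $O(nmr^{\omega-2})$ ring operations, zero tests and exact
divisions.
\end{abstract}

\section{Introduction}

For integer and polynomial matrices one wants factorizations that can be
computed without leaving the ring of the entries.

Two factorizations are classical over a field. The LU decomposition $A=PLUQ$
keeps its permutations $P$, $Q$ outside the triangular factors. The Bruhat
decomposition $A=VwU$, extended to singular matrices by Grigoriev \cite{Gr},
keeps a permutation $w$ between two upper triangular factors.

Malaschonok and Scherbinin \cite{MS} obtain both at once over a commutative
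domain. They write $A=PLDUQ$, where $L$ and $U$ are triangular matrices of
minors, $D$ is diagonal, and $PLP^T$ and $Q^TUQ$ are again triangular. Their
algorithm is deterministic and recursive, and has the complexity of matrix
multiplication for an exponent $2<\omega\le3$. It splits $A$ into four blocks
and distinguishes cases by the rank of the corner block and by which blocks
vanish. The proof carries the permutations through these cases, and relies on
\cite{M13} for the generic case and for the cost. The later algorithm of
\cite{M20} is uniform, but has four recursive calls and rests on further
determinant identities. Over a field, parallel algorithms are given in
\cite{ET}.

The simplest earlier route known to us goes through the work of Dumas, Pernet
and Sultan \cite{DPS15,DPS17} over the field of fractions. One runs a recursive
PLUQ elimination with rotations, proves that it reveals the rank profile matrix
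\cite[Theorem 2]{DPS15}, and deduces that the conjugated factors are triangular
\cite[Theorem 3]{DPS15}. One must then rescale the factors to the fraction-free
form of \cite{Je}, and invert them to get the auxiliary matrices returned in
\cite{MS}.

In this paper we prove the theorem of \cite{MS} from one lemma on determinants
and one telescoping sum (Theorems~\ref{th:exist} and~\ref{th:alg}). The
permutations are chosen once, after the elimination, and the triangularity of
$PLP^T$ and $Q^TUQ$ is then visible from the pivot rule. The algorithm has a
single recursive case, and its correctness is the associativity of matrix
multiplication. No rank profiles, triangular solvers or quoted determinant
identities are needed, and the computation stays in the domain.

The ingredients are known. The update \eqref{eq:step} is the rank reduction of
Wedderburn and Egerv\'ary (see \cite{CFG}), in the projection form used by the
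ABS methods \cite{ABS}. Lemma~\ref{lem:det} is the formula behind the
elimination of Bareiss \cite{Ba}. The pivot rule and the increasing order of the
unused indices are those of \cite{DPS15}. The recursion is closest to
Storjohann's fraction-free Gauss--Jordan transform \cite[Chapter 2]{St}, which
follows Keller-Gehrig \cite{KG}. It has the same cost bound, but it exchanges
rows, and this loses the order needed for the Bruhat form. What we add is the
observation that, with singular projections in place of invertible transforms
and exchanges, the whole theorem follows from identity~\eqref{eq:sum}.

\section{Preliminary. Elimination by Projections}

Let $R$ be a commutative domain with field of fractions $F$, and let
$A=(a_{i,j})\in R^{n\times m}$ have rows $a_1,\ldots,a_n$. The unit columns of
height $m$ are $e_1,\ldots,e_m$. Minors are taken up to sign, and we allow
repeated indices and the empty determinant, so that $0$ and $1$ count as minors.
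For a matrix $B$, we write $\al^k_{p,q}(B)$ for the determinant on the rows
$1,\ldots,k-1,p$ and the columns $1,\ldots,k-1,q$, in this order. It is zero if
$p<k$ or $q<k$.

We define the \emph{scan} of $A$. Put $\al_0=1$, $T_0=I_m$, and examine the rows
from top to bottom. Suppose that $k-1$ pivots have been found when $a_i$ is
reached. If $a_iT_{k-1}=0$, skip this row. Otherwise let $j$ be the position of
the first nonzero entry of $a_iT_{k-1}$, call $(i_k,j_k)=(i,j)$ the $k$-th
\emph{pivot}, and put
\begin{gather*}
u_k=a_{i_k}T_{k-1},\qquad w_k=T_{k-1}e_{j_k},\qquad \al_k=u_ke_{j_k}\neq0,\\
E_k=I_m-e_{j_k}u_k/\al_k,\qquad T_k=\al_kE_1\cdots E_k .
\end{gather*}
Let $r$ be the number of pivots; it will turn out to be the rank of $A$. The
projection $E_k$ satisfies $u_kE_k=0$ and $E_ke_{j_k}=0$, and
\begin{equation}\label{eq:step}
\frac{T_k}{\al_k}=\frac{T_{k-1}}{\al_{k-1}}\,E_k
=\frac{T_{k-1}}{\al_{k-1}}-\frac{w_ku_k}{\al_{k-1}\al_k}.
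\end{equation}
A row that has just been examined is annihilated by the current matrix $T$,
either because it was skipped or because $u_kE_k=0$. The later matrices $T$ are
right multiples of the current one. Hence
\begin{equation}\label{eq:kill}
a_iT_{k-1}=0\quad\hbox{for } i<i_k,\qquad\qquad AT_r=0 .
\end{equation}

\begin{lemma}[Bordered minors]\label{lem:det}
For $0\le k\le r$, every row $y=(y_1,\ldots,y_m)$ over $F$ and every $j$,
\begin{equation}\label{eq:det}
yT_ke_j=
\begin{vmatrix}
a_{i_1,j_1}&\cdots&a_{i_1,j_k}&a_{i_1,j}\\
\vdots&&\vdots&\vdots\\
a_{i_k,j_1}&\cdots&a_{i_k,j_k}&a_{i_k,j}\\
y_{j_1}&\cdots&y_{j_k}&y_j
\end{vmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:det} by induction on $k$, together with two statements:
\begin{enumerate}
\item[(i)] $T_ke_{j_h}=0$ for $h\le k$;
\item[(ii)] $y-yT_k/\al_k$ lies in the $F$-span of $a_{i_1},\ldots,a_{i_k}$.
\end{enumerate}
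The case $k=0$ is trivial. Apply the hypothesis for $k-1$ to $y=a_{i_k}$. It
shows that $u_k$ vanishes at $j_1,\ldots,j_{k-1}$, that $u_k$ lies in the span
of $a_{i_1},\ldots,a_{i_k}$, and that $\al_k$ is the upper left $k\times k$
minor in \eqref{eq:det}. Now \eqref{eq:step} and $E_ke_{j_k}=0$ give (i) and
(ii) for $k$. By (ii), the determinant does not change when $y$ is replaced by
$yT_k/\al_k$. By (i), its last row then becomes $(0,\ldots,0,yT_ke_j/\al_k)$, so
its value is $yT_ke_j$. \qed
\end{proof}

In particular $j_1,\ldots,j_r$ are distinct, since $u_k$ vanishes at the earlier
ones and not at $j_k$. Taking $y=a_i$ and $y=e_h^T$, we see that all entries of
$AT_k$ and of $T_k$ are minors of $A$.

\section{Triangular Decomposition of an Arbitrary Matrix}

\begin{definition}[\cite{MS}]
Let $A\in R^{n\times m}$ have rank $r$. A factorization $A=PLDUQ$ is a
{\bf triangular decomposition} if $P$, $Q$ are permutation matrices,
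$D=\diag(d,0)$ is an $n\times m$ matrix with a nonsingular diagonal block
$d\in F^{r\times r}$, and the following two properties hold.

\noindent
$(\alpha)$ $L$ and $U$ are nonsingular lower and upper triangular matrices over
$R$ of the form
$$
L=\begin{pmatrix}L_1&0\\ L_2&I_{n-r}\end{pmatrix},\qquad
U=\begin{pmatrix}U_1&U_2\\ 0&I_{m-r}\end{pmatrix}.
$$

\noindent
$(\beta)$ $\cL=PLP^T$ is lower triangular and $\cU=Q^TUQ$ is upper triangular,
even if $I_{n-r}$ is replaced by any lower triangular block $L_3$ and $I_{m-r}$
by any upper triangular block $U_3$.
\end{definition}

\begin{theorem}[Triangular decomposition]\label{th:exist}
Every matrix $A$ over a commutative domain has a triangular decomposition in
which, for $B=P^TAQ^T$, $\al_0=1$ and $\al_k=\al^k_{k,k}(B)\ne0$
$(1\le k\le r)$,
\begin{equation}\label{eq:factors}
\begin{pmatrix}L_1\\ L_2\end{pmatrix}=\big(\al^k_{p,k}(B)\big)_{p,k},\quad
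d=\diag\Big(\frac1{\al_{k-1}\al_k}\Big),\quad
(U_1,U_2)=\big(\al^k_{k,q}(B)\big)_{k,q}.
\end{equation}
The entries of $M=(L_1d)^{-1}$ and $W=(dU_1)^{-1}$ are also minors of $A$.
\end{theorem}

\begin{proof}
Scan $A$. Let $\tW$ have the columns $w_1,\ldots,w_r$, let $\tU$ have the rows
$u_1,\ldots,u_r$, and form $d$ from the numbers $\al_k$ of the scan. Summing
\eqref{eq:step} over $k$ gives
\begin{equation}\label{eq:sum}
I_m=T_r/\al_r+\tW d\,\tU .
\end{equation}
Extend $i_1,\ldots,i_r$ to a list $i_1,\ldots,i_n$ by appending the other row
indices in increasing order. Extend $j_1,\ldots,j_r$ in the same way. Let $P$
and $Q$ be the permutation matrices of these lists, so that
$B=P^TAQ^T=(a_{i_p,j_q})$.

{\it Property $(\alpha)$.} Multiply \eqref{eq:sum} by $A$. Since $AT_r=0$, we
get $A=(A\tW)\,d\,\tU$. This is $A=PLDUQ$ with
\begin{equation}\label{eq:LU}
\begin{pmatrix}L_1\\ L_2\end{pmatrix}=P^TA\tW,\qquad (U_1,U_2)=\tU Q^T .
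\end{equation}
By Lemma~\ref{lem:det}, the entries of these two matrices are
$$
a_{i_p}T_{k-1}e_{j_k}=\al^k_{p,k}(B),\qquad
a_{i_k}T_{k-1}e_{j_q}=\al^k_{k,q}(B).
$$
This proves \eqref{eq:factors}. Thus $L_1$ and $U_1$ are triangular with the
nonzero diagonal $\al_1,\ldots,\al_r$, and $r$ is the rank of $A$.

{\it Property $(\beta)$.} For $k\le r$, column $i_k$ of $\cL$ is
$AT_{k-1}e_{j_k}$, which vanishes above row $i_k$ by \eqref{eq:kill}. The other
columns contain only $L_3$, placed on the rows and columns
$i_{r+1}<\cdots<i_n$, so they too vanish above the diagonal. Likewise, row $j_k$
of $\cU$ is $u_k$, whose first nonzero entry is in column $j_k$. The other rows
contain only $U_3$, placed on the rows and columns $j_{r+1}<\cdots<j_m$.

{\it The matrices $W$ and $M$.} Restrict \eqref{eq:sum} to the rows and columns
$j_1,\ldots,j_r$. The term $T_r$ disappears by (i). So $W=(dU_1)^{-1}$ consists
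of the rows $j_1,\ldots,j_r$ of $\tW$, and its entries are minors of $A$.

Let $B_r$ be the leading $r\times r$ block of $B$, and scan $B_r^T$. If the
first $k-1$ pivots are diagonal, then by Lemma~\ref{lem:det} row $k$ is reduced
to $(\al^k_{1,k}(B),\ldots,\al^k_{r,k}(B))$, whose first nonzero entry is the
$k$-th. So all pivots are diagonal, $d$ is the same as before, and $L_1^T$ takes
the place of $U_1$. By the preceding paragraph, the matrix $\tW$ of this scan is
$(dL_1^T)^{-1}=M^T$, and its entries are minors of $A$. \qed
\end{proof}

\begin{corollary}[Bruhat form]
With $\cD=PDQ$ we have $A=\cL\cD\cU$. If $S$ is the permutation matrix that
reverses the order of the rows, then $SA=(S\cL S)(S\cD)\,\cU$. Here the outer
factors are nonsingular and upper triangular over $R$, and $S\cD$ has at most
one nonzero entry in each row and column.
\end{corollary}

\section{LDU Algorithm without Exchanges}

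\subsection{The recursion}

The procedure $\Scan$ multiplies the projections of a block of rows by halving
the block. The rows keep the numbers that they have in $A$.

\medskip\noindent
{\it Input:} $(X,\al)$, a matrix with $m$ columns and a nonzero scalar.

\noindent
{\it Output:} $\{T,\ga,V\}$, an $m\times m$ matrix, a scalar and a list of
columns.

\medskip\noindent
1. If $X=0$, return $\{\al I_m,\ \al,\ \emptyset\}$.

\smallskip\noindent
2. If $X$ is a single row $x\ne0$ with number $i$ and first nonzero entry $x_j$,
record the pivot $(i,j)$ and the row $x$, and return
$\{x_jI_m-e_jx,\ x_j,\ \al e_j\}$.

\smallskip\noindent
3. Otherwise cut $X$ into an upper half $X'$ and a lower half $X''$.

\noindent
3.1. First recursive call: $\{T',\ga',V'\}=\Scan(X',\al)$.

\noindent
3.2. Second recursive call: $\{T'',\ga'',V''\}=\Scan(X''T'/\al,\ \ga')$.

\noindent
3.3. {\it Result:} $\{T'T''/\ga',\ \ga'',\ (V',\ T'V''/\ga')\}$.

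\medskip\noindent
The algorithm $\mathbf{LDU}(A)$ calls $\Scan(A,1)$, which records the pivots and
$\tU$ and returns $V=\tW$. It obtains $P$, $Q$, the $\al_k$ and $W$ from these,
and $L$, $U$ from \eqref{eq:LU}. Then it calls $\Scan(B_r^T,1)$, which returns
$V=M^T$.

\subsection{Correctness and complexity}

We count ring operations, zero tests and exact divisions in $R$. Permutations
are kept as lists, $D$ is given by the $\al_k$, and the unit and zero blocks of
$L$ and $U$ are not written out. The zero matrix needs only $nm$ tests.

\begin{theorem}[LDU algorithm]\label{th:alg}
For $A\in R^{n\times m}$ of rank $r\ge1$, the algorithm computes $P$, $L$,
$\al_1,\ldots,\al_r$, $U$, $Q$, $M$, $W$ of Theorem~\ref{th:exist}, and all its
divisions are exact in $R$. If matrices of order $N$ over $R$ can be multiplied
in $O(N^\omega)$ operations, $2<\omega\le3$, then it can be carried out in
$O(nmr^{\omega-2})$ operations.
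\end{theorem}

\begin{proof}
{\it Correctness.} For $0\le s\le t\le r$ put $T_{s,t}=\al_tE_{s+1}\cdots E_t$.
Then $T_{0,t}=T_t$ and
\begin{equation}\label{eq:assoc}
T_{s,v}\,T_{v,t}/\al_v=T_{s,t}\qquad(s\le v\le t).
\end{equation}
Let $C$ be a block of consecutive rows of $A$, with the pivots $1,\ldots,s$
above it and the pivots $s+1,\ldots,t$ inside it. We claim that
$\Scan(CT_s,\al_s)$ records the latter pivots and the rows $u_{s+1},\ldots,u_t$,
and returns
$$
T=T_{s,t},\qquad \ga=\al_t,\qquad V=\big(T_{s,k-1}e_{j_k}\big)_{s<k\le t}.
$$
In step 1 the scan skips all rows of $C$, so $t=s$. Step 2 repeats the
definition of pivot $s+1$. In step 3 let $C''$ be the lower half of $C$, and let
$v$ pivots lie above it. By induction $T'=T_{s,v}$ and $\ga'=\al_v$, so the
second call receives $C''T_sT_{s,v}/\al_s=C''T_v$ and $\al_v$. Induction applies
to this call also, and \eqref{eq:assoc} gives the claimed $T$ and $V$. For $C=A$
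we get $V=\tW$. The rest was shown in the proof of Theorem~\ref{th:exist}.

{\it Exact divisions.} Put $J=\{j_{s+1},\ldots,j_t\}$, and note that
$e_h^TE_k=e_h^T$ for $h\ne j_k$. So row $h$ of $T_{s,t}$ equals $\al_te_h^T$ if
$h\notin J$, and equals row $h$ of $T_t$ if $h\in J$. Hence every entry of every
$T_{s,t}$ is a minor of $A$. The same holds for $CT_s$, so all quotients in
step~3 lie in $R$.

{\it Complexity.} By the same observation, the rows of $V$ outside $J$ are zero.
We therefore store only the $\rho=t-s$ rows of $T$ and $V$ with index in $J$.
Append zero rows so that the number of rows is a power of two, and put
$\theta=\omega-2\in(0,1]$.

Consider a call with $N$ rows and $\rho\ge1$ pivots, so that
$\rho\le\min(N,m)$. Step~3 needs $X''T'$ and the stored rows of $T'T''$ and
$T'V''$. In each of these products the left factor has at most $N$ rows, and the
right factor has at most $m$ columns and at most $\rho$ stored rows. Its other
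rows are zero or multiples of unit rows, and cost $O(Nm)$ operations. Cutting
the remaining product into $\rho\times\rho$ blocks, we find the cost
$O((N/\rho)(m/\rho)\rho^\omega)=O(Nm\rho^\theta)$. This also covers the
divisions and the zero tests of the two subcalls.

A call without pivots has $X=0$ and costs nothing beyond its zero test. So, for
some constant $c$, the cost $\tau$ of a call after its zero test satisfies
$\tau(N,0)=0$, $\tau(1,1)\le cm$ and
$$
\tau(N,\rho)\le\tau(N/2,\rho')+\tau(N/2,\rho'')+cNm\rho^\theta,
\qquad\rho'+\rho''=\rho .
$$
By concavity $(\rho')^\theta+(\rho'')^\theta\le2(\rho/2)^\theta$, and induction
gives
$$
\tau(N,\rho)\le cNm\rho^\theta/(1-2^{-\theta}).
$$
Thus the two scans cost $O(nmr^\theta)$ and $O(r^\omega)$. The product $A\tW$
costs $O(nr^{\omega-1})$, because $\tW$ has only $r$ nonzero rows. \qed
\end{proof}

\subsection{The case of a matrix of minors}

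The algorithm of \cite{MS} is stated for a matrix of bordered minors, given
together with the minor that they border. This form follows by scaling.

\begin{corollary}
Let $H=\begin{pmatrix}H_1&H_2\\ H_3&H_4\end{pmatrix}$ be a matrix over $R$ with
$H_1$ square and $\al=\det H_1\ne0$. Let $\cA$ be the matrix of the determinants
obtained by bordering $H_1$ with one row and one column. Run $\mathbf{LDU}(\cA)$
with $\al$ in place of $1$ in both scans, and divide $\cA\tW$ by $\al$. This
gives a triangular decomposition of $\cA$, with exact divisions and the cost
bound of Theorem~\ref{th:alg}. The $\al_k$ and the entries of $L_1,L_2,U_1,U_2$
are the minors \eqref{eq:factors} taken in $P^TH_4Q^T$ and enlarged by the rows
and columns of $H_1$. With $\al_0=\al$,
$$
d=\diag\big(\al/(\al_{k-1}\al_k)\big),\qquad
M=\al(L_1d)^{-1},\qquad W=\al(dU_1)^{-1}.
$$
\end{corollary}

\begin{proof}
Put $G=H_4-H_3H_1^{-1}H_2$. Clearing $H_3$ by row operations shows that $\al$
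times a minor of $G$ is the corresponding minor of $H_4$ enlarged by the rows
and columns of $H_1$. In particular $\cA=\al G$. Apply Theorems~\ref{th:exist}
and~\ref{th:alg} to $G$ over $F$, and let $G=PLDUQ$. Steps 1--3 are homogeneous
of degree one in $(X,\al)$. So the run on $(\al G,\al)$ has the same pivots, and
every entry passed, recorded or returned is $\al$ times a minor of $G$, hence
lies in $R$. The formulas follow from $\cA=P(\al L)(D/\al)(\al U)Q$. Here the
blocks $\al I$ may be reset to $I$, since they meet only the zero part of $D$.
\qed
\end{proof}

\section{Example over $\mathbb{Z}$}

We take the matrix used in \cite{MS}. Its first four rows give the pivots
$(1,1)$, $(2,2)$, $(3,5)$, $(4,6)$ with $\al_1,\ldots,\al_4=3,7,28,-56$, and the
matrix $T_4$:
$$
A=\left[\begin{array}{rrrrrr}
3&2&3&5&1&2\\
1&3&4&2&3&4\\
3&2&3&5&5&6\\
1&3&4&2&2&1\\
2&1&3&2&2&3\\
2&1&3&2&2&3
\end{array}\right],\qquad
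T_4=\left[\begin{array}{rrrrrr}
0&0&8&88&0&0\\
0&0&72&8&0&0\\
0&0&-56&0&0&0\\
0&0&0&-56&0&0\\
0&0&0&0&0&0\\
0&0&0&0&0&0
\end{array}\right].
$$
Step 3.2 turns each of the last two rows into $(0,0,-80,72,0,0)$. So the fifth
pivot is $(5,3)$, with $\al_5=-80$, and row 6 is skipped. Put $Aw_k$ in column
$i_k$ and $u_k$ in row $j_k$. Then $A=\cL\cD\cU$ with
$$
\cL=\left[\begin{array}{rrrrrr}
3&0&0&0&0&0\\
1&7&0&0&0&0\\
3&0&28&0&0&0\\
1&7&-7&-56&0&0\\
2&-1&12&12&-80&0\\
2&-1&12&12&-80&1
\end{array}\right],\qquad
\cU=\left[\begin{array}{rrrrrr}
3&2&3&5&1&2\\
0&7&9&1&8&10\\
0&0&-80&72&0&0\\
0&0&0&1&0&0\\
0&0&0&0&28&28\\
0&0&0&0&0&-56
\end{array}\right].
$$
The nonzero entries of $\cD$ stand at the five pivots and equal
$\frac13$, $\frac1{21}$, $\frac1{196}$, $-\frac1{1568}$, $\frac1{4480}$.
The two scans return
$$
W=\left[\begin{array}{rrrrr}
1&-2&3&-4&8\\
0&3&-8&-8&72\\
0&0&7&-28&0\\
0&0&0&28&0\\
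0&0&0&0&-56
\end{array}\right],\qquad
M=\left[\begin{array}{rrrrr}
1&0&0&0&0\\
-1&3&0&0&0\\
-7&0&7&0&0\\
-7&-28&7&28&0\\
19&4&21&-12&-56
\end{array}\right].
$$
The pivots are the same as in \cite{MS}. They are found in another order, so
some of the minors differ.

\section{Conclusion}

The triangular decomposition of $A$ over a domain is identity \eqref{eq:sum}
multiplied by $A$, and it is computed by multiplying the projections $E_k$ in a
balanced order. The algorithm differs from that of \cite{MS}. In particular its
two recursive calls are sequential, whereas \cite{MS} can treat some blocks
simultaneously when other blocks vanish.

\end{document}
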